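# A short analysis of Model-based Interval Estimation for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strehl and Littman showed that Model-based Interval Estimation (MBIE) acts near-optimally on all but polynomially many timesteps, with high probability. This paper gives a short, self-contained proof of their theorem. A one-step inequality for a potential function replaces the simulation lemma, the auxiliary MDP, the truncated horizon, and the count of exploration phases. The resulting bound has explicit constants and improves on the original by two logarithmic factors.

*Keywords:* Reinforcement learning; Sample complexity; Markov Decision Processes

## 1. Introduction

An agent learning to act in an unknown environment must sometimes give up reward in order to gather information. Interval Estimation manages this tradeoff by keeping confidence intervals for the unknown quantities and acting as though their most favorable values were correct. Model-based Interval Estimation (MBIE) applies this idea to Markov Decision Processes (MDPs). The main theorem of Strehl and Littman [15, Theorem 1] bounds the number of timesteps on which MBIE is not near-optimal.

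The established proofs of such bounds follow the "explore or exploit" scheme of Kearns and Singh [6]. They freeze the agent's policy, evaluate it over a finite horizon in an auxiliary MDP, and argue that poor performance makes a new observation likely within that horizon. A concentration argument over blocks of timesteps then limits how often this happens. We give a proof that stays in the true MDP and looks only one step ahead.

### 1.1. General form of the argument

Consider the gap between the value the agent predicts and the value it will actually obtain. Let $X_t$ be the amount by which this gap exceeds $\epsilon/2$ at time $t$.

- The predictions are optimistic, so $X_t>\epsilon/2$ whenever the agent is not $\epsilon$-optimal.
- On a step that does not update the model, the prediction nearly satisfies the true Bellman equation. Hence $X_t$ is at most the discount factor times the expected value of $X_{t+1}$.

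Thus, between updates, every mistake pushes $X_t$ upward in expectation. Since $X_t$ is bounded and there are few updates, there are few mistakes.

### 1.2. Markov Decision Processes

An MDP $M$ has finite state and action sets $S$ and $A$ and a discount factor $\gamma\in[0,1)$. Taking action $a$ in state $s$ yields a reward in $[0,1]$ with mean $R(s,a)$, and a next state with distribution $T(s,a)$. Write $p\cdot V=\sum_s p(s)V(s)$. The optimal value functions take values in $[0,1/(1-\gamma)]$ and satisfy

$$Q^*(s,a)=R(s,a)+\gamma\,T(s,a)\cdot V^*,\qquad V^*(s)=\max_a Q^*(s,a).$$

The agent follows a single infinite trajectory from an arbitrary start state. Its history at time $t$ is $c_t=(s_1,a_1,r_1,\dots,s_t)$.

### 1.3. Overview of main results

Theorem 1 is the sample complexity theorem of [15] for MBIE, with the factor $\ln\frac1\delta\ln\frac1{\epsilon(1-\gamma)}$ removed. Its proof consists of two lemmas. The first is a routine check of the confidence intervals, and the second is the argument of Section 1.1. Theorem 2 applies the same argument to an exploration-bonus variant.

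The only concentration result we quote is Hoeffding's inequality [3]: if $\bar Z$ is the average of $n$ i.i.d. variables in $[0,b]$ with mean $\mu$, then for $u>0$ each of $\Pr(\bar Z-\mu\ge u)$ and $\Pr(\mu-\bar Z\ge u)$ is at most $e^{-2nu^2/b^2}$.

### 1.4. Related work

The distinction between known and unknown parts of an MDP goes back to $E^3$ [6] and R-max [1], and the performance metric is due to Kakade [5]. The shortest earlier route to the theorem that we know of is the general criterion of Strehl, Li, and Littman [13, Proposition 1], developed further in [14]. We borrow their division into *optimism* and *accuracy* conditions. Their proof uses a known-state MDP, a truncated horizon, and a concentration bound for escape events. Li [9] sharpened that scheme so that $\ln(1/\delta)$ enters additively.

Bellman residuals have been used to bound sample complexity in [11,13,18]. In particular, Zhang, Zhou, and Ji [18] discard small residuals, as Simchowitz and Jamieson [12] do in the episodic setting, and then sum over a truncated horizon. Closest to our one-step inequality is the regret analysis of Liu and Su [10], which adapts [4]. They derive a recursion for the optimistic value minus the realized return and sum it over a fixed number of steps. Turning a drift inequality into an exponential moment bound is also a classical technique [2].

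Our contribution is the potential function of Lemma 2, which combines these ideas to count mistakes over the entire infinite run. Better polynomial rates are known for other algorithms, with longer proofs [7,16,18].

## 2. Performance metric

Let $G_t=\sum_{j\ge0}\gamma^j r_{t+j}$. A learning algorithm is itself a non-stationary policy, whose value at time $t$ is $V^{\mathcal A_t}(s_t)=E[G_t\mid c_t]$.

**Definition 1** (See [5]). Timestep $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. The *sample complexity* of a run is its number of mistakes.

## 3. Formal description of Model-based Interval Estimation

MBIE stores the first $m$ outcomes of each state-action pair and discards later ones. Let $n(s,a)\le m$ be the number stored, and let $\hat R(s,a)$ and $\hat T(s,a)$ be their mean reward and empirical next-state distribution. A pair is *known* if $n(s,a)=m$.

From these data the agent computes a table $\tilde Q$, and we write $\tilde V(s)=\max_a\tilde Q(s,a)$. Untried pairs have $\tilde Q(s,a)=1/(1-\gamma)$. A subscript $t$ denotes a quantity just before the $t$th action. The agent is greedy, so $\tilde Q_t(s_t,a_t)=\tilde V_t(s_t)$. Ties may be broken by any rule, including a randomized one.

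### 3.1. MBIE's model

Given confidence parameters $\delta_R$ and $\delta_T$, define

$$\epsilon^R_n=\sqrt{\frac{\ln(2/\delta_R)}{2n}},\qquad \epsilon^T_n=\sqrt{\frac{2\ln\big((2^{|S|}-2)/\delta_T\big)}{n}},$$

with $\epsilon^T_n=0$ if $|S|=1$. For each pair with $n=n(s,a)\ge1$, the table satisfies

$$\tilde Q(s,a)=\min\{1,\hat R(s,a)+\epsilon^R_n\}+\gamma\max_{p:\ \|p-\hat T(s,a)\|_1\le\epsilon^T_n}p\cdot\tilde V, \tag{1}$$

where $p$ ranges over distributions on $S$. Put $B=1/(1-\gamma)$. These equations define a max-norm $\gamma$-contraction that preserves $[0,B]^{S\times A}$. They therefore have a unique solution, and $0\le\tilde Q\le B$.

Two details of this description follow the analysis in [15] rather than its displayed formulas.

- Eq. (5) of [15] prints $m$ in the denominator of $\epsilon^T_n$. The intended denominator is $n$, as in the proof of Lemma 5 there.
- The analysis in [15] takes the optimistic rewards to be at most 1 when it applies its Lemma 3, although the displayed reward interval is not cut off at 1. Eq. (1) makes this cap explicit. Appendix A shows that the theorem of [15] is false without the cap, and that our proof still covers the uncapped algorithm at the cost of logarithmic factors.

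### 3.2. MBIE-EB's model

The exploration-bonus variant, with its values capped at $B$, replaces Eq. (1) by

$$\tilde Q(s,a)=\min\big\{B,\ \hat R(s,a)+\gamma\,\hat T(s,a)\cdot\tilde V+\beta/\sqrt n\big\}. \tag{2}$$

For the same reason as before, this system has a unique solution, which lies in $[0,B]^{S\times A}$.

## 4. Analysis

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. There is an integer*

$$m=O\left(\frac{1}{\epsilon^2(1-\gamma)^4}\Big(|S|+\ln\frac{|S||A|}{\epsilon(1-\gamma)\delta}\Big)\right)$$

*such that, on any MDP $M$, MBIE with $\delta_R=\delta_T=\delta/(2|S||A|m)$ makes at most*

$$\frac{12\,m|S||A|}{\epsilon(1-\gamma)^2}=O\left(\frac{|S||A|}{\epsilon^3(1-\gamma)^6}\Big(|S|+\ln\frac{|S||A|}{\epsilon(1-\gamma)\delta}\Big)\right)$$

*mistakes, with probability at least $1-\delta$.*

The bound in [15] is this expression multiplied by $\ln\frac1\delta\ln\frac1{\epsilon(1-\gamma)}$, where as usual the logarithmic factors are understood to be bounded away from zero.

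Write $\delta_0=\delta/(2|S||A|m)$. We will choose $m$ so that

$$m\ge C\big(|S|+\ln(1/\delta_0)\big),\qquad\text{where } C=\frac{32B^2}{\epsilon^2(1-\gamma)^2}. \tag{3}$$

Call timestep $t$ *sound* if both of the following hold.

- *Optimism:* $\tilde V_t(s)\ge V^*(s)$ for every state $s$.
- *Accuracy:* $\tilde Q_t(s,a)\le R(s,a)+\gamma\,T(s,a)\cdot\tilde V_t+(1-\gamma)\epsilon/2$ for every known pair $(s,a)$.

For a fixed MDP, soundness depends only on the data stored at time $t$. Lemma 1 shows that all timesteps are likely to be sound. Lemma 2 shows that few sound timesteps are mistakes.

### 4.1. Optimism and accuracy

**Lemma 1.** *If Eq. (3) holds and $\delta_R=\delta_T=\delta_0$, then with probability at least $1-7\delta/8$ every timestep of MBIE is sound.*

**Proof.** Draw an i.i.d. sequence of outcomes for each pair in advance, and reveal the $i$th outcome on the $i$th visit. This does not change the law of the trajectory (the device is standard; see [8, Section 4.6]). Fix a pair, omit it from the notation, and let $\hat R^{(n)},\hat T^{(n)}$ be the estimates from its first $n$ outcomes. Consider the inequalities

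$$\text{(a) } R\le\hat R^{(n)}+\epsilon^R_n,\qquad \text{(b) } \|\hat T^{(n)}-T\|_1\le\epsilon^T_n,\qquad \text{(c) } \hat R^{(m)}\le R+\epsilon^R_m .$$

By Hoeffding's inequality, (a) and (c) each fail with probability at most $\delta_0/2$. If (b) fails, then $\hat T^{(n)}$ overestimates the probability of some nonempty proper subset of $S$ by more than $\epsilon^T_n/2$. As in [17], Hoeffding's inequality bounds the probability of this by $(2^{|S|}-2)e^{-n(\epsilon^T_n)^2/2}\le\delta_0$. Over all pairs and all $n\le m$, the total failure probability is at most $|S||A|(3m+1)\delta_0/2\le7\delta/8$, since $m\ge2$. Assume that nothing fails, and fix a timestep.

*Optimism.* Suppose that $\Delta=\max_{s,a}(Q^*-\tilde Q)(s,a)$ is positive. A maximizing pair has been tried, because $Q^*\le1/(1-\gamma)$. At that pair, (a), (b), and $\tilde V\ge V^*-\Delta$ give

$$\tilde Q\ \ge\ R+\gamma\,T\cdot\tilde V\ \ge\ Q^*-\gamma\Delta .$$

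Hence $\Delta\le\gamma\Delta$, a contradiction.

*Accuracy.* By Eq. (3), both $2\epsilon^R_m$ and $\epsilon^T_m$ are at most $w=\epsilon(1-\gamma)/(4B)$. For a known pair, let $p$ attain the maximum in Eq. (1). Then $\|p-T\|_1\le2w$ by (b). Using (c), and the fact that the entries of $p-T$ sum to zero, we get

$$\tilde Q-R-\gamma\,T\cdot\tilde V\ \le\ 2\epsilon^R_m+\gamma\,(p-T)\cdot(\tilde V-B/2)\ \le\ w+Bw\ \le\ (1-\gamma)\epsilon/2.\qquad\square$$

### 4.2. Sample complexity of MBIE

The next lemma uses only three properties of the algorithm. It is greedy, its table lies in $[0,B]$, and a visit to a known pair leaves its data and table unchanged.

**Lemma 2.** *Let $N$ be the number of sound timesteps that are mistakes, and let $\lambda=\epsilon(1-\gamma)/(6B)$. Then $E[e^{\lambda N}]\le3^{m|S||A|+1}$.*

**Proof.** Write $E_t$ for expectation given $(c_t,a_t)$. Let $k_t=\sum_{s,a}(m-n_t(s,a))$ be the number of model updates still possible. Define

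$$X_t=\begin{cases}\max\{0,\ \tilde V_t(s_t)-E_t[G_t]-\epsilon/2\}&\text{if $t$ is sound,}\\ 0&\text{otherwise,}\end{cases}\qquad\quad \Phi_t=3^{k_t}(3B-X_t).$$

Note that $0\le X_t\le B$. We claim that

$$E_t[\Phi_{t+1}]\le\Phi_t-3^{k_t}(1-\gamma)X_t. \tag{4}$$

First, suppose that $(s_t,a_t)$ is not known. Then $k_{t+1}=k_t-1$, so $\Phi_{t+1}\le3^{k_t}B\le3^{k_t}(3B-2X_t)$, which gives Eq. (4).

Next, suppose that $(s_t,a_t)$ is known. The stored data do not change, so $k_{t+1}=k_t$, $\tilde V_{t+1}=\tilde V_t$, and $t+1$ is sound exactly when $t$ is. If $t$ is sound, greediness and accuracy give

$$\tilde V_t(s_t)\le E_t\big[r_t+\gamma\tilde V_{t+1}(s_{t+1})\big]+(1-\gamma)\epsilon/2 .$$

Subtract $E_t[G_t]+\epsilon/2$ from both sides and use $G_t=r_t+\gamma G_{t+1}$ to obtain

$$\tilde V_t(s_t)-E_t[G_t]-\epsilon/2\ \le\ \gamma\,E_t\big[\tilde V_{t+1}(s_{t+1})-E_{t+1}[G_{t+1}]-\epsilon/2\big]\ \le\ \gamma\,E_t[X_{t+1}].$$

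The right-hand side is nonnegative, so $X_t\le\gamma E_t[X_{t+1}]$. This also holds, trivially, if $t$ is not sound. Therefore

$$E_t[X_{t+1}]-X_t\ge(1-\gamma)E_t[X_{t+1}]\ge(1-\gamma)X_t,$$

which again gives Eq. (4).

Now let $I_t$ be the indicator that $t$ is a sound mistake, which is a function of $c_t$. If $I_t=1$, optimism gives

$$E[X_t\mid c_t]\ge V^*(s_t)-V^{\mathcal A_t}(s_t)-\epsilon/2>\epsilon/2 .$$

Take expectations in Eq. (4) given $c_t$ and use $3^{k_t}\ge E[\Phi_t\mid c_t]/(3B)$. The result is

$$E[\Phi_{t+1}\mid c_t]\le(1-\lambda I_t)\,E[\Phi_t\mid c_t]\le e^{-\lambda I_t}E[\Phi_t\mid c_t].$$

Multiplying by $e^{\lambda(I_1+\dots+I_t)}$ and taking expectations shows that $E[e^{\lambda(I_1+\dots+I_t)}\Phi_{t+1}]$ is nonincreasing in $t\ge0$. Since $\Phi_{t+1}\ge B$ and $\Phi_1\le3^{m|S||A|+1}B$, the lemma follows by monotone convergence. $\square$

**Proof of Theorem 1.** Take

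$$m=\big\lceil 2C\big(|S|+\ln(4|S||A|C/\delta)\big)\big\rceil .$$

This has the stated order, and it satisfies Eq. (3) because $C\ln m\le m/2+C\ln(2C)$. In particular, $m\ge32\ln(2/\delta)$. By Lemma 2 and Markov's inequality,

$$\Pr\big(N>2m|S||A|/\lambda\big)\le3\,(3/e^2)^{m|S||A|}\le3e^{-m/2}\le\delta/8. \tag{5}$$

By Lemma 1, $N$ counts every mistake except with probability at most $7\delta/8$. So with probability at least $1-\delta$, the number of mistakes is at most $2m|S||A|/\lambda=12m|S||A|/(\epsilon(1-\gamma)^2)$. $\square$

### 4.3. Sample complexity of MBIE-EB

**Theorem 2.** *With the same $m$ and with $\beta=B\sqrt{\ln(1/\delta_0)/2}$, the bound of Theorem 1 holds for the algorithm defined by Eq. (2).*

**Proof.** Lemma 2 and Eq. (5) apply unchanged, so we need only recover the conclusion of Lemma 1. Keep (c), keep (b) for $n=m$ only, and replace (a) by

$$Q^*\le\hat R^{(n)}+\gamma\,\hat T^{(n)}\cdot V^*+\beta/\sqrt n. \tag{6}$$

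The variables $r+\gamma V^*(s')$ lie in $[0,B]$ and have mean $Q^*$, so Eq. (6) fails with probability at most $\delta_0$. The total failure probability is at most $|S||A|(m+3/2)\delta_0\le7\delta/8$.

If $\Delta>0$, a maximizing pair has $\tilde Q<B$, so it has been tried and its cap is inactive. Eq. (6) then gives $\tilde Q\ge Q^*-\gamma\Delta$, a contradiction as before. At a known pair,

$$\tilde Q-R-\gamma\,T\cdot\tilde V\le\epsilon^R_m+B\epsilon^T_m/2+\beta/\sqrt m\le w/2+Bw/2+Bw/2\le(1-\gamma)\epsilon/2.\qquad\square$$

We do not claim this rate for MBIE-EB without the cap, which is the form printed in [15].

### 4.4. Discussion

Lemma 1 does the work of Lemmas 5 and 6 of [15] and of its appendix on independence, and the ideas in it are standard. The simplification lies in Lemma 2. It replaces Lemmas 1–4 of [15], the construction of a hybrid MDP, and the application of Hoeffding's inequality to dependent escape events.

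Those steps serve to compare the learner with a frozen stationary policy and to count the occasions on which the two part ways. They become unnecessary because the learner's own return satisfies $G_t=r_t+\gamma G_{t+1}$, however its policy changes. Dropping the truncated horizon removes the factor $\ln\frac1{\epsilon(1-\gamma)}$, and the exponential moment bound removes the factor $\ln\frac1\delta$. The proof of Lemma 2 also never conditions on the confidence intervals remaining valid in the future, which would change the law of the trajectory.

## 5. Conclusion

The sample complexity bound for MBIE follows from valid confidence intervals and the single inequality (4). That inequality does not depend on how the action values are computed. It therefore applies to any greedy algorithm whose table is bounded, optimistic, accurate on known pairs, and unchanged by visits to them.

## Appendix A. The cap on optimistic rewards

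Let *uncapped MBIE* be the algorithm obtained by using $\hat R(s,a)+\epsilon^R_n$ as the first term of Eq. (1), with $\delta_R=\delta_T=\delta_0$. Nothing in Section 4 depends on this appendix.

With the other parameters fixed, Theorem 1 of [15] prescribes $m=O(\ln(1/\delta))$. The following example shows that no such choice works without the cap.

**Proposition 1.** *Let $|S|=|A|=2$, $\gamma=\epsilon=1/2$, $\delta\le e^{-32}$, and $m\le\ln^2(1/\delta)/64$. For every tie-breaking rule there is an MDP on which uncapped MBIE makes infinitely many mistakes with probability at least $1/2$.*

**Proof.** The agent starts in state $x$, where both actions pay 0. Every action in either state leads to the other state $y$ or remains there. On first reaching $y$ the agent faces a tie, and it chooses some action $a$ with probability at least $1/2$. Let $a$ pay 0 at $y$ and let the other action pay 1, so that $V^*(y)=2$.

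Put $\ell=\ln(2/\delta_0)$, so that $\ell>32$ and $\ell>8\sqrt m$. State $x$ is visited only once, so $\tilde V(x)\ge\epsilon^R_1=\sqrt{\ell/2}$ ever after. Once $(y,a)$ has been tried, its transition confidence set always contains a distribution with mass $\min\{1,\sqrt{\ell/(2m)}\}$ on $x$. Hence

$$\tilde Q(y,a)\ge\tfrac12\min\big\{\sqrt{\ell/2},\ \ell/(2\sqrt m)\big\}>2 .$$

The untried action keeps the value $1/(1-\gamma)=2$. An agent that first chooses $a$ therefore repeats it forever and earns nothing. $\square$

One more logarithmic factor in $m$ is enough to repair this.

**Proposition 2.** *Let $L=\ln\frac{2|S||A|}{\epsilon(1-\gamma)\delta}$. For some $m=O\big(\frac{L(|S|+L)}{\epsilon^2(1-\gamma)^4}\big)$, uncapped MBIE makes $O\big(\frac{|S||A|(|S|+L)L^{3/2}}{\epsilon^3(1-\gamma)^6}\big)$ mistakes with probability at least $1-\delta$.*

**Proof.** The table now lies in $[0,B]$ with $B=(1+\epsilon^R_1)/(1-\gamma)$. With this value of $B$, the proofs of Lemmas 1 and 2 and of Eq. (5) hold verbatim, provided that Eq. (3) holds.

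Take $m=\lceil KL(|S|+L)/(\epsilon^2(1-\gamma)^4)\rceil$ with $K\ge3$. Then $\ln(2/\delta_0)=O(L\ln K)$, so the right-hand side of Eq. (3) is $O(m\ln^2K/K)$. Thus Eq. (3) holds for a large enough absolute constant $K$. The number of mistakes is then at most $12m|S||A|B/(\epsilon(1-\gamma))$ with probability at least $1-\delta$, and $B=O(\sqrt L/(1-\gamma))$. $\square$

## References

[1] R.I. Brafman, M. Tennenholtz, R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning, J. Mach. Learn. Res. 3 (2002) 213–231.

[2] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Adv. Appl. Probab. 14 (1982) 502–525.

[3] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[4] C. Jin, Z. Allen-Zhu, S. Bubeck, M.I. Jordan, Is Q-learning provably efficient?, in: Advances in Neural Information Processing Systems 31, 2018.

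[5] S.M. Kakade, On the sample complexity of reinforcement learning, PhD thesis, University College London, 2003.

[6] M.J. Kearns, S.P. Singh, Near-optimal reinforcement learning in polynomial time, Machine Learning 49 (2002) 209–232.

[7] T. Lattimore, M. Hutter, PAC bounds for discounted MDPs, arXiv:1202.3890, 2012.

[8] T. Lattimore, C. Szepesvári, Bandit Algorithms, Cambridge University Press, 2020.

[9] L. Li, A unifying framework for computational reinforcement learning theory, PhD thesis, Rutgers University, 2009.

[10] S. Liu, H. Su, Regret bounds for discounted MDPs, arXiv:2002.05138, 2020.

[11] J. Pazis, R. Parr, J.P. How, Improving PAC exploration using the median of means, in: Advances in Neural Information Processing Systems 29, 2016.

[12] M. Simchowitz, K. Jamieson, Non-asymptotic gap-dependent regret bounds for tabular MDPs, arXiv:1905.03814, 2019.

[13] A.L. Strehl, L. Li, M.L. Littman, Incremental model-based learners with formal learning-time guarantees, in: Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence, 2006, pp. 485–493.

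[14] A.L. Strehl, L. Li, M.L. Littman, Reinforcement learning in finite MDPs: PAC analysis, J. Mach. Learn. Res. 10 (2009) 2413–2444.

[15] A.L. Strehl, M.L. Littman, An analysis of model-based Interval Estimation for Markov Decision Processes, J. Comput. System Sci. 74 (2008) 1309–1331.

[16] I. Szita, C. Szepesvári, Model-based reinforcement learning with nearly tight exploration complexity bounds, in: Proceedings of the 27th International Conference on Machine Learning, 2010.

[17] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M.J. Weinberger, Inequalities for the L1 deviation of the empirical distribution, Tech. Rep. HPL-2003-97R1, Hewlett-Packard Labs, 2003.

[18] Z. Zhang, Y. Zhou, X. Ji, Model-free reinforcement learning: from clipped pseudo-regret to sample complexity, arXiv:2006.03864, 2020.
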